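\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\step}[1]{\par\medskip\emph{#1}}
\newcommand{\probdef}[3]{\begin{quote}#1\\ \emph{Instance:} #2\\ \emph{Question:} #3\end{quote}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\DV}{\textsc{Distinct Vectors}}
\newcommand{\Dist}{$d$-\textsc{Distant Vectors}}
\newcommand{\Sep}{$R$-\textsc{Separated Vectors}}
\newcommand{\Sel}{$\mathcal P$-\textsc{Selection}}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathbb Z}

\title{Lower Bounds for Distinct Vectors and Its Relatives\\ in Terms of the Largest Code Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a binary matrix, we want to select at most $k$ columns on which every two rows have Hamming distance at least $\delta k$, for a fixed rational $0<\delta<1/2$. Brute force takes time $2^{O(kM(k))}$, up to a polynomial factor, where $M(k)$ is the size of the largest code of length $k$ with this distance. Although even the exponential growth rate of $M(k)$ is unknown, we show that this exponent is optimal up to its factor $k=\Theta(\log M(k))$: time $2^{O(M(k))}$ would imply $\mathrm{FPT}=\mathrm{W}[1]$. For monotone circuits we show unconditionally that the exponent $kM(k)$ is optimal up to a constant factor. The same bounds hold for \DV, and for selecting a zero-error code, a perfect hash family or a cover-free family, each with its own function $M$. If the columns are chosen from $k$ separate lists, the lower bounds hold for every property of codes with $M(k)=2^{\Omega(k)}$ and $M(k+1)=O(M(k))$.
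\end{abstract}

\section{Introduction}

We write $[n]$ for $\{1,\dots,n\}$ and fix an alphabet $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$. Row $u$ and column $j$ of a matrix $A$ are written $A[u,*]$ and $A[*,j]$. A \emph{code} of length $k$ is a subset of $\Sigma^k$.

The \DV\ problem asks for at most $k$ columns of a binary matrix on which no two rows coincide. We consider three generalizations. For the first, fix a nondecreasing function $d\colon\mathbb N\to\{1,2,\dots\}$, computable in time $\poly(k)$, such that $d(k)\le\delta k$ for some constant $\delta<1-1/\sigma$ and all large $k$.

\probdef{\Dist}{A matrix $A$ over $\Sigma$ and $k\in\mathbb N$.}{Are there at most $k$ columns such that every two rows differ in at least $d(k)$ of them?}

For the second, fix a nonempty relation $R\subseteq\Sigma^r$ that contains no constant tuple.

\probdef{\Sep}{A matrix $A$ over $\Sigma$ and $k\in\mathbb N$.}{Are there at most $k$ columns on which the rows are pairwise distinct and such that, for every ordered $r$-tuple of different rows, the entries in one of these columns form a tuple of $R$?}

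For the third, fix an arbitrary family $\mathcal P_k$ of codes of length $k$ for each $k$.

\probdef{\Sel}{Numbers $m,k\in\mathbb N$ and lists $L_1,\dots,L_k\subseteq\Sigma^m$.}{Is there a matrix $X\in\Sigma^{m\times k}$ with $X[*,j]\in L_j$ for all $j$ whose rows are pairwise distinct and form a code in $\mathcal P_k$?}

The first problem models feature selection that tolerates errors. Its binary version is known as test set with redundancy~\cite{Cui07}. The second includes the selection of zero-error codes ($R$ is the set of pairs of symbols that cannot be confused), of perfect hash families ($R$ is the set of tuples with distinct entries), and of cover-free families ($R=\{(1,0,\dots,0)\}$).

For each of these problems, let $M(k)$ be the largest number of rows of a yes-instance with parameter~$k$. For \DV\ we have $M(k)=2^k$. The kernel of Froese et al.~\cite{FBNS16} carries over to the first two problems. Compute $M(k)$ by exhaustive search, reject if there are more rows than that, and keep at most $k$ copies of each column. Trying all selections then takes time $2^{O(kM(k))}\cdot\poly(|I|)$ in total, where $|I|$ is the size of the instance.

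Lower bounds are known for \DV\ itself. Pilipczuk and Sorge~\cite{PS20} excluded the parameter dependence $2^{O(2^{ck})}$ for $c<1/2$ under the Exponential Time Hypothesis (ETH), and Chakraborty et al.~\cite{CFMT24} proved a double-exponential bound for the equivalent \textsc{Test Cover} problem. Refutations of ETH were reported in October 2026 (see~\cite{Mol26}), and we do not use it. The strongest bound we know of is due to Molter~\cite{Mol26}. Combining reductions of Lin and of Froese, he excludes $2^{o(2^k)}$, with an effective little-$o$, under $\mathrm{FPT}\ne\mathrm W[1]$.

The reductions in~\cite{PS20,Mol26} use binary addresses, that is, an explicit extremal code. In general no such code is available. Determining the growth of $M(k)$ includes determining the best rate of binary codes and the Shannon capacity of graphs. We show that $M(k)$ nevertheless governs the complexity. All we need to know about it is that
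\begin{equation}\label{eq:growth}
M(k)=2^{\Omega(k)}\qquad\text{and}\qquad M(k+1)=O(M(k)).
\end{equation}

One of our bounds concerns monotone circuits. For given $m$ and $k$, such a circuit has one input bit for each pair $(j,c)\in[k]\times\Sigma^m$. In \Sel\ the bit says whether $c\in L_j$. In the other two problems each true bit $(j,c)$ contributes one column $c$ to $A$. In either case the answer is a monotone function of these bits.

\begin{theorem}\label{thm:main}
Let $\Pi$ be \Dist\ or \Sep, with $d$ and $R$ as above, or let $\Pi$ be \Sel\ for families that satisfy~\eqref{eq:growth}.
\begin{enumerate}
\item[(i)] If $\Pi$ can be solved in time $2^{O(M(k))}\cdot\poly(|I|)$, then $\mathrm{FPT}=\mathrm W[1]$.
\item[(ii)] If $\Pi$ can be solved in time $2^{o(\sqrt k\,M(k))}\cdot\poly(|I|)$, then Conjecture~\ref{c:clique} below is false.
\item[(iii)] If $\Pi$ can be solved in time $2^{O(k^\beta M(k))}\cdot\poly(|I|)$ for a constant $\beta\ge0$, then \DV\ can be solved in time $2^{O(k^\beta2^k)}\cdot\poly(|I|)$.
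\item[(iv)] Unconditionally, $\Pi$ has monotone circuits of size $2^{O(kM(k))}$ for all $m$ and $k$, and this bound cannot be replaced by $2^{o(kM(k))}$.
\end{enumerate}
\end{theorem}

Part~(ii) refers to a problem of Lokshtanov, Marx, and Saurabh~\cite{LMS18}. Szeider proposed its hardness as a hypothesis in its own right (see~\cite[Section~1.1]{Mol26}).

\begin{conjecture}[$k\times k$ Clique Hypothesis]\label{c:clique}
No deterministic algorithm decides in time $2^{o(N\log N)}$ whether a graph with vertex set $[N]\times[N]$ has a clique with one vertex in each row.
\end{conjecture}

Assume $\mathrm{FPT}\ne\mathrm W[1]$ and consider one of the first two problems. By part~(i), the infimum of the constants $c$ for which time $2^{O(2^{ck})}\cdot\poly(|I|)$ suffices lies between the lower and the upper limit of $\frac1k\log M(k)$. For zero-error codes it is therefore exactly the logarithm of the Shannon capacity. For example, for the pentagon $M(k)=\Theta(5^{k/2})$~\cite{Lov79}, so $2^{O(k5^{k/2})}$ is achievable and $2^{O(5^{k/2})}$ is not. For binary codes of relative distance $\delta$, the theorem covers every rational $\delta$ for which the problem can be double-exponential, since for $\delta\ge1/2$ the Plotkin bound gives $M(k)\le2k$. Part~(iii) says that, relative to $M(k)$, \DV\ is the easiest of all these problems. For general algorithms we leave open the gap between the factor $\sqrt k$ in part~(ii) and the factor $k$ of brute force.

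All four lower bounds come from one reduction. For $n\ge2$, an \emph{$n$-system} is a set of at most $4\log n$ constraints on Boolean variables. Each constraint is given by its \emph{scope}, a set of at most $n$ variables, and its truth table. Let $\F$ be a family of $m$-element subsets of $\Sigma^k$. A matrix in $\Sigma^{m\times k}$ is \emph{valid} if its set of rows belongs to $\F$. For lists $L_1,\dots,L_k\subseteq\Sigma^m$, let $f_\F(L_1,\dots,L_k)$ be true if some valid $X$ has $X[*,j]\in L_j$ for all $j$.

\begin{theorem}\label{thm:core}
For all $\sigma\ge2$ and $\rho>0$ there is an integer $C$ such that the following holds whenever $m\ge\max\{Cn,2^{\rho k}\}$ and $\F$ is a nonempty family of $m$-element subsets of $\Sigma^k$.
\begin{enumerate}
\item[(a)] An algorithm that is given $m$, $k$, and an oracle for $f_\F$ decides satisfiability of $n$-systems in time~$2^{O(m)}$.
\item[(b)] If $f_\F$ has a monotone circuit of size $S\ge1$, then, for any fixed scopes, satisfiability of an $n$-system as a function of its truth tables has a monotone circuit of size $2^{O(m)}S$.
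\end{enumerate}
The algorithm and the hidden constants depend only on $\sigma$ and $\rho$.
\end{theorem}

We derive Theorem~\ref{thm:main} in Section~\ref{sec:main} and prove Theorem~\ref{thm:core} in Section~\ref{sec:core}. As in~\cite{PS20}, we bundle variables and add a few rows that force one column from each list. We also use Natarajan's shattering lemma~\cite{Nat89,HL95} and dependent random choice (see~\cite{FS11}). The idea of paying a single-exponential factor to turn a map into a permutation appears in~\cite{LMS18}. Throughout, algorithms are deterministic, logarithms are binary, and $\oplus$ is addition modulo two.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Given a large $n$, we construct a family $\F$ as in Theorem~\ref{thm:core}, with $m=\Theta(n)$ and $k=\Theta(\log n)$, such that evaluating $f_\F$ is a special case of $\Pi$. Each lower bound then follows by writing a suitable problem as an $n$-system.

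For the first two problems, call a matrix with $k$ columns \emph{feasible} if its full set of columns is a solution for parameter $k$. Deleting rows preserves feasibility, and a solution with fewer than $k$ columns can be padded with zero columns to a feasible matrix.

\step{Growth.}
We check that the first two problems satisfy~\eqref{eq:growth}. For \Dist, let $\lambda$ be the fraction of $\Sigma^k$ at distance less than $d(k)$ from a given word. Since $\delta<1-1/\sigma$, the Chernoff bound gives $\lambda=2^{-\Omega(k)}$. Choosing words greedily gives $M(k)\ge1/\lambda$. For \Sep, a uniformly random $m\times k$ matrix is infeasible with probability at most $m^r(1-\sigma^{-r})^k+m^2\sigma^{-k}$, which is below one for some $m=2^{\Omega(k)}$.

Next, take a feasible matrix with $k+1$ columns, keep the rows with the most frequent last symbol, and delete the last column. The result is feasible, because $d$ is nondecreasing in the first problem and $R$ has no constant tuple in the second. Hence $M(k+1)\le\sigma M(k)$.

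So in all three cases there are constants $\rho>0$ and $C'$ with $M(k)\ge2^{2\rho k}$ and $M(k+1)\le C'M(k)$ for all large $k$. Let $C$ be the constant of Theorem~\ref{thm:core} for this $\rho$.

\step{Construction.}
Put $m_0=Cn$ and let $k$ be the least number with $M(k)\ge2m_0$. From $M(k)\le\sigma^k$ and $M(k-1)<2m_0$ we obtain, for large $n$,
\begin{equation}\label{eq:k}
k=\Theta(\log n),\qquad m_0\ge2^{\rho k},\qquad M(k')\le2C'm_0\quad\text{for all }k'\le k.
\end{equation}
We find $k$, and a large code, by asking an algorithm for $\Pi$.

For \Sel, try $k'=1,2,\dots$ and all $m$ between $2m_0$ and $2C'm_0$, with every list equal to~$\Sigma^m$. The first positive answer has $k'=k$. Take its $m$, and let $\F$ consist of the $m$-element members of~$\mathcal P_k$. Then $f_\F$ is a special case of $\Pi$ by definition.

For the other two problems, try $k'=1,2,\dots$ on the matrix that has $k'$ copies of each column in~$\Sigma^{2m_0}$. Again the first positive answer has $k'=k$. Deleting columns as long as the answer stays positive, and padding, yields a feasible matrix $X_0\in\Sigma^{2m_0\times k}$. We now choose a \emph{frame} $F$, a matrix with $k$ columns and $O(k)$ rows, and $m\ge m_0$ rows of $X_0$ that are feasible together with $F$.

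\emph{Case 1: \Sep.} Since $M(k-1)<2m_0$, deleting any column $j$ makes $X_0$ infeasible. This is witnessed by two rows or by $r$ rows. Let $F$ consist of the rows of one witness for each~$j$, and keep all other rows of $X_0$. There are at least $2m_0-rk\ge m_0$ of those.

\emph{Case 2: \Dist.} Write $d=d(k)<k$ and index the columns by $\Z_k$. Consider the $2k$ sets
\[
S_i=i+\{0,\dots,d-1\},\qquad S_i'=(S_i\setminus\{i+d-1\})\cup\{i+d\}\qquad(i\in\Z_k).
\]
For each of these sets $S$ in turn, add to $F$ a word $x$ and the word obtained from $x$ by adding $1$ modulo $\sigma$ at the positions in $S$. These two words have distance exactly $d$. Choose $x$ such that both words have distance at least $d$ from all earlier rows of $F$, and at most $m_0/(2k)$ rows of $X_0$ have distance less than $d$ from one of them. A uniformly random $x$ violates each of the two conditions with probability at most $8k\lambda=o(1)$, by the union bound and by Markov's inequality, respectively. So a suitable $x$ is found by trying all $\sigma^k=\poly(n)$ words. Keep the rows of $X_0$ that have distance at least $d$ from all rows of $F$. At least $m_0$ rows are kept.

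In both cases let $m$ be the number of kept rows. Let $\F$ consist of the $m$-element subsets of $\Sigma^k$ that give a feasible matrix when written above $F$. This family is nonempty. Given lists $L_1,\dots,L_k\subseteq\Sigma^m$, form a matrix $A$ that has, for each $j$ and each $c\in L_j$, the column $c$ followed by $F[*,j]$.

\step{Correctness.}
We claim that $(A,k)$ is a yes-instance if and only if $f_\F(L_1,\dots,L_k)$ is true. By the definition of $\F$, it suffices to show that every solution takes exactly one column from each list. Suppose that it takes $n_j$ columns from list $j$, so that $\sum_jn_j\le k$.

In Case~1, if $n_j=0$, then the solution fails on the witness for $j$. Hence all $n_j$ equal one. In Case~2, the frame forces $\sum_{j\in S}n_j\ge d$ for each of the $2k$ sets $S$. Every position lies in exactly $2d$ of these sets, so the left-hand sides add up to at most $2dk$ and all these inequalities are tight. Comparing $S_i$ with $S_i'$ gives $n_{i+d-1}=n_{i+d}$ for all $i$. Thus the $n_j$ are equal, and their common value is one.

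\step{Running time.}
In all cases $m_0\le m=O(n)$, so Theorem~\ref{thm:core} applies. The construction and the algorithm of Theorem~\ref{thm:core}(a) together take time $2^{O(n)}$, apart from calls to $\Pi$. By~\eqref{eq:k}, each call has a parameter $k'=O(\log n)$ with $M(k')=O(n)$, and its instance has size $2^{O(n)}$. Under the assumptions of (i), (ii), and (iii), we can therefore solve $n$-systems in time
\[
2^{O(n)},\qquad 2^{o(n\sqrt{\log n})},\qquad\text{and}\qquad 2^{O(n\log^\beta n)},
\]
respectively.

\step{Part (i).}
To decide whether an $N$-vertex graph has a clique of size $\kappa\ge2$, use $\kappa$ blocks of $\lceil\log N\rceil$ variables. For each pair of blocks, one constraint says that they name adjacent vertices. This is an $n$-system for $n=\max\{2\lceil\log N\rceil,2^{\kappa^2}\}$. It is solved in time $2^{O(2^{\kappa^2})}N^{O(1)}$, so $\mathrm{FPT}=\mathrm W[1]$.

\step{Part (ii).}
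Given a graph on $[N]\times[N]$, name the vertex chosen in each row by $\lceil\log N\rceil$ variables. Split the rows evenly into $\kappa=\lfloor\sqrt{\log N}\rfloor$ bundles. For each pair of bundles, one constraint says that their variables name the vertices of a clique. There are at most $\log N$ constraints, so this is an $n$-system for $n=2\lceil N/\kappa\rceil\lceil\log N\rceil=\Theta(N\sqrt{\log N})$. It is solved in time $2^{o(N\log N)}$.

\step{Part (iii).}
Let $(A,\ell)$ be an instance of \DV. We may assume that $\ell$ is large and that $A$ has $\mu\le2^\ell$ rows. Take four arrays $W_0,\dots,W_3$, each with $2^{\lceil\ell/2\rceil}\times2^{\lfloor\ell/2\rfloor}$ cells that hold $\ell$-bit words. The array $W_3$ is fixed and contains every word once. The bits of the other three are variables. For each $j\in[\ell]$, one constraint says that the $j$-th bits of the first $\mu$ words of $W_0$ form a column of~$A$. We further require that $W_1$ arises from $W_0$ by permuting within rows, $W_2$ from $W_1$ by permuting within columns, and $W_3$ from $W_2$ by permuting within rows.

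Every permutation of the cells of a rectangular array is a product of three permutations of these kinds. This is the rearrangeability of three-stage Clos networks~\cite{Ben65}. So the requirements can be met exactly when $(A,\ell)$ is a yes-instance. For each of the three stages, split the rows or columns evenly into $\ell$ bundles and use one constraint per bundle. A bundle has at most $2\cdot2^\ell/\ell$ cells, so its constraint has at most $4\cdot2^\ell$ variables. With $4\ell$ constraints in total, we have an $n$-system for $n=4\cdot2^\ell$. It is solved in time $2^{O(\ell^\beta2^\ell)}$.

\step{Part (iv).}
If $m>M(k)$, the answer is always no. Otherwise the disjunction over all solutions has size $2^{O(kM(k))}$.

For the lower bound we use the lifting theorem of Garg, G\"o\"os, Kamath, and Sokolov~\cite{GGKS20} in its formulation for monotone functions. It provides a constant $D$ with the following property. Let $\phi$ be an unsatisfiable CNF formula with $N$ variables whose resolution refutations need width $w$. Replace each variable by one with domain $[N^D]$, and each clause by an unspecified constraint on the same variables. Then satisfiability, as a function of the truth tables of these constraints, needs monotone circuits of size~$N^{\Omega(w)}$. For all large $N$ there is an unsatisfiable 3-CNF formula with $N$ variables, $O(N)$ clauses, and $w=\Omega(N)$~\cite{BW01}. Let $\phi$ be this formula.

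Encode each variable by $O(\log N)$ bits and split the constraints evenly into $\lfloor\log N\rfloor$ bundles. Treating each bundle as a single constraint gives an $n$-system with $n=\Theta(N)$ and fixed scopes. Each entry of its truth tables is a conjunction of original entries, or is false because it encodes a value outside the domain. By Theorem~\ref{thm:core}(b), monotone circuits for $f_\F$ need size $2^{\Omega(N\log N)-O(N)}$, which is $2^{\Omega(kM(k))}$ by~\eqref{eq:k}. A circuit for $\Pi$ becomes one for $f_\F$ by setting some inputs to false. As $k$ tends to infinity with $N$, the claim follows.\qed

\section{Proof of Theorem~\ref{thm:core}}\label{sec:core}

We know only two things about a valid matrix $X$: its rows are distinct, and permuting them gives another valid matrix. We encode an assignment in such a permutation. Lists can only restrict individual columns, so we also need a way to make different columns agree. For this we use a convex potential. Any valid matrix allowed by our lists either has a larger potential than $X$, in which case we start again from it, or satisfies many linear equations across columns. Differences of pairs of these equations are the equalities we need.

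Choose an integer $q\ge2$ with $\log(\sigma q)/q\le\rho/4$. Then choose a rational $\gamma\in(0,1/2]$ with $H(\gamma)+2q\gamma\log\sigma\le\rho/4$, where $H$ is the binary entropy function. Put
\[
\eta=\frac{\gamma}{4\sigma^{2q}},\qquad\theta=\frac{\eta^2}{64},\qquad t=\lfloor k/q\rfloor,\qquad h=\lceil\gamma t\rceil.
\]
As $C\le m\le\sigma^k$, taking $C$ large makes $k$ as large as we wish. Since $m\ge2^{\rho k}$, we may thus assume
\begin{equation}\label{eq:const}
t^{q-1}(\sigma q)^t\le\frac{\sqrt m}2,\qquad
\sum_{i<h}\binom ti\sigma^{2qi}\le m^{1/4}<\frac{\sqrt m}{\sigma^q},\qquad
2^h\le\sqrt m.
\end{equation}
The given system has at most $4\log n\le4k\log\sigma=O(t)$ constraints. By conjoining them in batches of constant size, we obtain at most $\eta t/8$ constraints with scopes of size at most $n'=O(n)$. The batch size does not depend on $C$, so we may also assume $4n'\le\theta m$.

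\step{Construction.}
Identify $qt$ of the $k$ column positions with $[q]\times\Z_t$. A \emph{test} is a tuple $z\in\Z_t^q$, and its positions are $(1,z_1),\dots,(q,z_q)$. For a matrix $X$, let $X[u,z]\in\Sigma^q$ be the entries of row $u$ at these positions. Their sum as integers is the \emph{weight} $w_X(u,z)$.

The subgroup $\{(i,\dots,i):i\in\Z_t\}$ has $t^{q-1}$ cosets in $\Z_t^q$. The $t$ tests of a coset partition the positions $[q]\times\Z_t$. Assign a coset $T(u)$ to each row index $u\in[m]$, using each coset at most $B=\lceil m/t^{q-1}\rceil$ times. This assignment never changes. The \emph{potential} of a matrix is
\[
\Phi(X)=\sum_{u\in[m]}\ \sum_{z\in T(u)}w_X(u,z)^2.
\]
It is an integer between $0$ and $mt(\sigma q)^2$.

The rest of the construction depends on a valid matrix $X$. Two row indices $u,u'$ belong to the same \emph{group} if $T(u)=T(u')$ and $w_X(u,z)=w_X(u',z)$ for all $z\in T(u)$. By~\eqref{eq:const} there are at most $\sqrt m/2$ groups.

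\step{Cubes.}
A \emph{cube} consists of a set $U$ of $2^h$ rows from one group, a set $Z$ of $h$ tests from the coset of that group, and two different patterns $y_z^0,y_z^1\in\Sigma^q$ for each $z\in Z$. We require that for each $b\in\{0,1\}^Z$ exactly one $u\in U$ satisfies $X[u,z]=y_z^{b_z}$ for all $z\in Z$.

To find cubes we use the shattering lemma~\cite{Nat89,HL95}. A set $W\subseteq\Gamma^t$ \emph{shatters} a set of coordinates if one can pick two different symbols at each of them such that all combinations occur in $W$. The lemma says that if $W$ shatters no set of $h$ coordinates, then $|W|\le\sum_{i<h}\binom ti|\Gamma|^{2i}$. We recall the proof. The cases $h=0$ and $t=0$ are trivial. Otherwise, let $W'$ be the set of prefixes of length $t-1$ of words in $W$, and let $W_{y,y'}$ be the set of those that can be extended both by $y$ and by $y'\ne y$. Then $|W|\le|W'|+\sum_{y\ne y'}|W_{y,y'}|$. The set $W'$ shatters no $h$ coordinates, and no $W_{y,y'}$ shatters $h-1$ coordinates. Induction and Pascal's identity give the bound.

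Consider at least $\sqrt m$ rows from one group. Read each as a word of length $t$ over $\Gamma=\Sigma^q$, with one symbol for each test in the coset. The rows of $X$ are distinct and fewer than $q$ positions are ignored, so we get at least $\sqrt m/\sigma^q$ different words. By~\eqref{eq:const} and the lemma, these rows contain a cube. Extract cubes with disjoint row sets until fewer than $\sqrt m$ rows are left in each group. The extracted cubes cover at least $m/2$ rows.

A \emph{slot} is a pair $(u,z)\in U\times Z$ from an extracted cube, and its \emph{type} is the pair $(y_z^0,y_z^1)$ of that cube. There are at least $\gamma mt/2$ slots and at most $\sigma^{2q}$ types. Let $(y^0,y^1)$ be a most frequent type, and call the slots of this type \emph{usable}. Write $y^b[a]$ for the $a$-th entry of $y^b$, and put $\Delta_a=y^1[a]-y^0[a]$. Both patterns occur on the same test within one group. Hence
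\begin{equation}\label{eq:delta}
\sum_{a\in[q]}\Delta_a=0,\qquad\text{and}\qquad w_X(u,z)=\sum_{a\in[q]}y^0[a]\quad\text{for every usable slot }(u,z).
\end{equation}
The patterns differ, so after renumbering $[q]$ we may assume $\Delta_1\ne0$.

\step{Wires.}
Each test occurs in at most $B$ usable slots. Number them $1,2,\dots$ separately for each test. Let $\Omega=\Z_t^{q-1}\times[B]$, so that $m\le|\Omega|\le2m$. For $i\in\Z_t$, let $\Omega_i$ be the set of those $\omega=(z_2,\dots,z_q,b)\in\Omega$ for which the test $(i,z_2,\dots,z_q)$ has a $b$-th usable slot. Denote that slot by $p(i,\omega)$. Then
\[
\sum_{i\in\Z_t}|\Omega_i|\ge\frac{\gamma mt}{2\sigma^{2q}}\ge\eta t|\Omega|.
\]
For $i\ne i'$ and $\omega\in\Omega_i\cap\Omega_{i'}$, we call $\{p(i,\omega),p(i',\omega)\}$ a \emph{wire} with \emph{ends} $i$ and $i'$. The two tests of a wire have the same positions, except that one has $(1,i)$ where the other has $(1,i')$.

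We use dependent random choice to find many well-connected ends. Call a pair $(i,i')\in\Z_t^2$ \emph{bad} if $|\Omega_i\cap\Omega_{i'}|<\theta|\Omega|$. For a uniformly random $\omega\in\Omega$, let $J=\{i:\omega\in\Omega_i\}$ and let $\nu$ be the number of bad pairs in $J^2$. Then $\mathbb E|J|^2\ge\eta^2t^2$ and $\mathbb E\nu\le\theta t^2$. So we can fix an $\omega$ with $|J|^2-32\nu\ge\eta^2t^2/2$. In particular, $|J|\ge\eta t/2$ and $\nu\le|J|^2/32$. At least half of the elements of $J$ therefore have at most $|J|/16$ bad partners in $J$. There are at most $\eta t/8\le|J|/4$ constraints. Give each constraint its own such element as its \emph{host}.

For each variable, list the hosts of the constraints that contain it and create a \emph{link} between every two consecutive ones. There are at most $n'|J|/4$ links, and each host is in at most $2n'$ of them. For each link in turn, choose a \emph{relay} in $J$ that is not a host, is not a bad partner of either host of the link, and has been chosen fewer than $n'$ times so far. These conditions exclude at most $|J|/4+|J|/8+|J|/4$ elements, so a relay exists.

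Join each of the two hosts of a link to its relay by a wire, and say that both wires \emph{carry} the variable of the link. Every element of $J$ is to be an end of at most $2n'$ wires. When choosing a wire with ends $i,i'$, there are at least $\theta m\ge4n'$ candidates $\omega\in\Omega_i\cap\Omega_{i'}$, and fewer than $4n'$ have been used at $i$ or at~$i'$. We can thus choose the wires so that no two share a slot. From now on, ``wire'' means a chosen wire. Note that the wires depend on the scopes, but not on the truth tables.

\step{Masks.}
A \emph{mask} is a map $s$ from the set of all slots to $\{0,1\}$. We construct a set $\mathcal S$ of at most $e^{2m}$ masks with the following property.
\begin{quote}
$(*)$ For every map $b$ from the slots to $\{0,1\}$ there is an $s\in\mathcal S$ such that, in each extracted cube, $u\mapsto\bigl(b(u,z)\oplus s(u,z)\bigr)_{z\in Z}$ is a bijection from $U$ to $\{0,1\}^Z$.
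\end{quote}
Let $Q=2^h$. Among the $Q^Q$ binary $Q\times h$ matrices, those with distinct rows form a fraction $Q!/Q^Q\ge e^{-Q}$. Cover all the matrices greedily by $\oplus$-translates of this subset. By averaging, each step covers at least a fraction $e^{-Q}$ of what is left. Hence at most $e^QQ\ln Q+1\le e^{2Q}$ translations are used. This takes time $Q^{O(Q)}\le2^{O(m)}$, since $Q\le\sqrt m$. Let $\mathcal S$ consist of all ways of choosing one of these translations for each of the at most $m/Q$ cubes.

\step{Lists.}
For a mask $s\in\mathcal S$ and a position $j$, the list $L_j^s$ consists of all $c\in\Sigma^m$ that meet the following two conditions.
\begin{enumerate}
\item[(L1)] For every group $G$ we have $\sum_{u\in G}c[u]=\sum_{u\in G}X[u,j]$.
\item[(L2)] There is an assignment $\alpha_j$ to the variables with two properties. First, whenever a slot $(u,z)$ lies in a wire that carries a variable $v$, and $j=(a,z_a)$ for some $a\in[q]$, we have
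\[
c[u]=y^{\alpha_j(v)\oplus s(u,z)}[a].
\]
Second, if $j=(1,i)$ and $i$ is the host of a constraint, then $\alpha_j$ satisfies that constraint.
\end{enumerate}
For each row, position $j$ belongs to at most one slot. So at most $m+n'\le2m$ variables matter in~(L2), and all lists can be written down in time $2^{O(m)}$. Cubes and wires are found by exhaustive search in time $2^{O(k)}\poly(m)=\poly(m)$. This completes the construction.

\step{Correctness.}
Call a valid matrix $Y$ \emph{admissible} if there is a mask $s\in\mathcal S$ with $Y[*,j]\in L_j^s$ for all $j$. We prove two claims.
\begin{enumerate}
\item[(1)] If the system is satisfiable, then there is an admissible matrix.
\item[(2)] If $Y$ is admissible, then $\Phi(Y)\ge\Phi(X)$. If equality holds, then the system is satisfiable.
\end{enumerate}

For (1), let $\alpha$ be a satisfying assignment. Put $b(u,z)=\alpha(v)$ if the slot $(u,z)$ lies in a wire that carries $v$, and $b(u,z)=0$ if it lies in no wire. Take $s$ from $(*)$. We can then permute the rows of $X$ within each cube so that the resulting matrix $Y$ has $Y[u,z]=y_z^{b(u,z)\oplus s(u,z)}$ for every slot. The matrix $Y$ is valid because it has the same set of rows as $X$. Its columns meet (L1) because each cube lies within a group. They meet (L2) with $\alpha_j=\alpha$.

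For (2), let $Y$ be admissible with mask $s$. Consider a group $G$ and a test $z$ in its coset. Adding (L1) over the positions of $z$ shows that $\sum_{u\in G}\bigl(w_Y(u,z)-w_X(u,z)\bigr)=0$. Moreover, $w_X(u,z)$ is the same for all $u\in G$. The mixed terms therefore vanish when we expand the squares, and
\[
\Phi(Y)=\Phi(X)+\sum_{u\in[m]}\ \sum_{z\in T(u)}\bigl(w_Y(u,z)-w_X(u,z)\bigr)^2.
\]
This proves the inequality.

Suppose that $\Phi(Y)=\Phi(X)$. Then $w_Y(u,z)=w_X(u,z)$ for every slot. Fix assignments $\alpha_j$ as in (L2) for the columns of $Y$. Let $(u,z)$ be a slot of a wire that carries $v$. By (L2) and~\eqref{eq:delta},
\[
0=w_Y(u,z)-w_X(u,z)=\sum_{a\in[q]}\Delta_a\cdot\bigl(\alpha_{(a,z_a)}(v)\oplus s(u,z)\bigr).
\]
Since $\sum_a\Delta_a=0$, complementing all $q$ bits only changes the sign of this sum. Hence, for either value of $s(u,z)$,
\[
\sum_{a\in[q]}\Delta_a\,\alpha_{(a,z_a)}(v)=0.
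\]
Subtract these equations for the two slots of a wire with ends $i$ and $i'$. The terms with $a\ge2$ cancel, and $\Delta_1\ne0$, so $\alpha_{(1,i)}(v)=\alpha_{(1,i')}(v)$. Following the links through their relays, we see that the hosts of all constraints containing $v$ give it the same value. The assignment at each host satisfies its constraint, so these common values satisfy the system. This proves (2).

\step{Part (a).}
If $f_\F$ is true on some lists, we can find a witnessing matrix with at most $k\sigma^m$ further oracle calls, by shrinking the lists to singletons one after another. Starting from the full lists, we obtain a first valid matrix $X$.

Now carry out the construction for $X$ and query the lists of every mask. If there is no admissible matrix, answer no. Otherwise find an admissible $Y$. If $\Phi(Y)=\Phi(X)$, answer yes. If not, start again with $Y$ in place of $X$. By (1) and (2), both answers are correct and each restart increases the potential. So there are at most $mt(\sigma q)^2+1$ rounds, each taking time $2^{O(m)}$.

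\step{Part (b).}
Let $X$ be a valid matrix of maximum potential. By (1) and (2), the system is satisfiable if and only if
\[
\bigvee_{s\in\mathcal S}f_\F(L_1^s,\dots,L_k^s)
\]
is true. With the scopes fixed, each statement ``$c\in L_j^s$'' is a constant or a disjunction of entries of the truth table of one batch of constraints. Each such entry is a conjunction of entries of the original tables. This yields a monotone circuit of size $2^{O(m)}S$.\qed

\end{document}
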